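# Sharp evaluation bounds for convexlike multiobjective problems with and without Wolfe duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many function evaluations are needed to approximate the nondominated set of a Lipschitz convexlike problem with $p\geqslant2$ objectives on $[0,1]^n$, where $n\geqslant p$. The error is averaged over a fixed $(p-1)$-dimensional piece of the nondominated set, and $n$, $p$ and a sufficiently large Lipschitz constant are fixed. We construct problems that satisfy all hypotheses of Shafiei's extension of Benson's algorithm, including its Wolfe duality hypothesis, and on which error $\epsilon$ requires order $\epsilon^{-(n-(p-1)/2)}$ evaluations. This holds even for randomized methods with exact derivatives. We attain this order using function values alone, whereas general Lipschitz problems require order $\epsilon^{-n}$. For convexlike problems it is attained by an adaptive algorithm and by random search, but by no fixed set of evaluation points. Under the Wolfe hypothesis a fixed set suffices.

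**Keywords:** Multiobjective optimization, convexlike function, Wolfe duality, oracle complexity, lower bound.
**MSC(2010):** Primary: 90C29; Secondary: 90C60, 49J52.

## 1. Introduction

A problem with conflicting objectives usually has infinitely many nondominated points, so a numerical method can only approximate them. When the objectives are expensive to compute, the natural cost of such a method is its number of evaluations.

Benson's outer approximation algorithm [3] solves linear multiobjective problems in the objective space. It was extended to convex problems in [9, 13]. Shafiei [17] extended it to nonsmooth convexlike problems, obtaining the cuts from Wolfe duality under the hypothesis that stationary points of the Lagrangian are global minimizers. Hypotheses of this kind belong to the theory of invexity [14]. It is remarked in [17, Section 5.3] that the extension costs as much as the convex algorithm, because the scalar subproblems have the same form. The rates proved since then for convex problems [1, 2] also take the solution of a subproblem as an elementary step.

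Evaluations are counted in the literature on global optimization. For one Lipschitz objective in $n$ variables, the optimal error after $N$ evaluations has order $N^{-1/n}$, and neither adaptivity nor randomization improves it [15, 16]. Žilinskas [18] showed that worst-case optimal methods for several Lipschitz objectives likewise reduce to covering the feasible set by balls. Faster rates are known for convex hulls of samples from smooth convex sets [8]. Lew et al. [12] obtain such rates for images under submersions with Lipschitz derivative, and contrast them with the covering bound for Lipschitz maps.

We find the optimal rate for Lipschitz problems of the type considered in [17]. The feasible set is a cube, $n\geqslant p$, and the error is averaged over a fixed piece of the boundary of the upper image that is assumed to be nondominated. The rate is
$$N^{-2/(2n-p+1)}.$$
Thus convexlikeness improves on the covering rate without any smoothness, and it is worth exactly $(p-1)/2$ variables. On the other hand, up to a logarithm, these problems need at least $\epsilon^{-(n-p+1)}$ times as many evaluations as convex ones. The Wolfe hypothesis does not reduce this gap, although it excludes all nonglobal local solutions of the subproblems. Its effect is that the optimal rate can be reached with evaluation points fixed in advance.

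Section 2 fixes the notation, and Section 3 recalls the hypothesis of [17] and states the main theorem. Section 4 derives a topological consequence of that hypothesis. Section 5 gives three optimal algorithms, and Section 6 constructs the examples that prove the lower bounds.

## 2. Preliminaries

Throughout, $n\geqslant p\geqslant 2$ and
$$d=p-1,\qquad m=n-d,\qquad \alpha=\frac{2}{2n-d},\qquad \mathcal X=[0,1]^n,\qquad D=[0,1]^d.$$
Norms are Euclidean, and cubes are closed and parallel to the axes. We write $e=(1,\dots,1)^T\in\mathbb R^p$, $\leqq$ for the componentwise order, and $\Delta=\{\lambda\geqq0:\lambda^Te=1\}$. The symbols $f_i^\circ$, $\partial f_i$ and $N_{\mathcal X}$ denote Clarke's directional derivative, subdifferential and normal cone [6]. Positive constants $c,C$ depend only on $n$, $p$ and the number $L$ below.

Consider the problem
$$\text{(P)}\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in\mathcal X,$$
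where $f$ is locally Lipschitz on $\mathbb R^n$ and $L$-Lipschitz on $\mathcal X$. Let $\mathcal Y_N$ be the set of nondominated points of $f(\mathcal X)$, and let $\mathcal P=f(\mathcal X)+\mathbb R^p_\geqq$ be the upper image. We call $f$ *convexlike* if $\mathcal P$ is convex (compare [17, Proposition 5.1]).

Fix a linear isometry $J$ of $\mathbb R^d$ onto $e^\perp$ and write
$$f(x)=JU(x)+T(x)e.$$
The map $U=J^Tf$ is $L$-Lipschitz on $\mathcal X$. Put $\gamma(u)=\max_i(Ju)_i$. The components of $Ju$ sum to zero, so $|u|^2\leqslant(d+d^2)\gamma(u)^2$, and hence $|u|/p\leqslant\gamma(u)\leqslant|u|$. We have $\mathcal P=\{Ju+re:r\geqslant z(u)\}$, where
$$z(u)=\min_{x\in\mathcal X}\{T(x)+\gamma(U(x)-u)\}.\tag{2.1}$$
The function $z$ is $1$-Lipschitz, and it is convex exactly when $f$ is convexlike. The points $y(u)=Ju+z(u)e$ form the boundary of $\mathcal P$.

Let $\mathcal F_{\rm lip}$ be the class of those $f$ for which
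$$y(u)\in\mathcal Y_N\quad\text{for all }u\in D,\tag{2.2}$$
and let $\mathcal F_{\rm cl}$ consist of its convexlike members. Some condition like (2.2) is needed, since every scalar problem gives a convexlike problem with $f_1=\dots=f_p$. For a convexlike biobjective problem, $\mathcal Y_N$ is a point or an arc. In the second case a translation and a scaling of $f$ give $\mathcal Y_N=y(D)$.

A *query* at $x\in\mathcal X$ returns the germ of $f$ at $x$. The germ determines $f(x)$, all existing derivatives and all $\partial f_i(x)$. A *deterministic method* makes at most $N$ queries and returns a function $\hat z$ on $D$, by rules defined for every sequence of answers. It is *passive* if the query points do not depend on the answers, and *adaptive* if they may. A *randomized method* is a random choice of a deterministic one. The error of a method on a class $\mathcal F$ is
$$\sup_{f\in\mathcal F}\ \mathbb E\int_D|\hat z(u)-z(u)|\,du.$$
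For an inner or outer approximation of $\mathcal P$, the integral is proportional to the volume between the two boundaries over $D$.

## 3. Benson's algorithm and the cost of approximation

Algorithm 2 of [17] maintains a polyhedron containing $\mathcal P$. At a vertex $s$ it solves
$$(\mathrm P(s))\qquad \min\{r: x\in\mathcal X,\ f(x)\leqq s+re\}$$
and uses a multiplier $\lambda\in\Delta$ as the normal of a cut. The optimal value of $(\mathrm P(Ju))$ is $z(u)$.

The cut is justified in [17, Theorem 5.4] by assumption (w2), which says that every feasible point of the Wolfe dual minimizes the Lagrangian. Here the Lagrangian is $\lambda^T(f(x)-s)$, so the assumption reads as follows.

**(W)** If $x\in\mathcal X$, $\lambda\in\Delta$ and $0\in\sum_i\lambda_i\partial f_i(x)+N_{\mathcal X}(x)$, then $x$ minimizes $\lambda^Tf$ on $\mathcal X$.

The other hypotheses of [17, Theorem 5.6] then hold. Compactness gives the ideal point and the closedness of $\mathcal P$. The constraint qualification holds in the direction of increasing $r$, and convexlikeness follows from Proposition 4.1. Let $\mathcal F_{\rm W}$ be the class of those $f\in\mathcal F_{\rm lip}$ that satisfy (W).

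**Theorem 3.1.** *Let $n\geqslant p\geqslant2$. There is $L_0=L_0(n,p)$ such that, for $L\geqslant L_0$ and all $N\geqslant1$, the least error of a method with $N$ queries has the following order, up to factors depending only on $n,p,L$. Here $\alpha=2/(2n-p+1)>1/n$.*

| Class | Passive deterministic | Adaptive deterministic | Passive randomized | Adaptive randomized |
|---|---|---|---|---|
| $\mathcal F_{\rm lip}$ | $N^{-1/n}$ | $N^{-1/n}$ | $N^{-1/n}$ | $N^{-1/n}$ |
| $\mathcal F_{\rm cl}$ | $N^{-1/n}$ | $N^{-\alpha}$ | $N^{-\alpha}$ | $N^{-\alpha}$ |
| $\mathcal F_{\rm W}$ | $N^{-\alpha}$ | $N^{-\alpha}$ | $N^{-\alpha}$ | $N^{-\alpha}$ |

*The upper bounds use only values of $f$.*

The first row is the classical covering rate in our error measure and is included for comparison. The proof is completed in Section 6.4.

## 4. Nonsmooth Wolfe duality

In this section we show that (W) forces the efficient set to meet a prescribed set of codimension $d$ in many places. First we check that $\mathcal F_{\rm W}\subseteq\mathcal F_{\rm cl}$.

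**Proposition 4.1.** *If $f$ satisfies (W), then $f$ is convexlike.*

*Proof.* Let $x$ solve $(\mathrm P(Ju))$. By Clarke's necessary condition for a maximum of functions [6], the inclusion in (W) holds for some $\lambda\in\Delta$ supported on the active indices. Hence $z(u)=\min_{\mathcal X}\lambda^Tf-\lambda^TJu$. For every $u'$ we have $z(u')\geqslant\min_{\mathcal X}\lambda^Tf-\lambda^TJu'$. Thus $z$ has a supporting affine minorant at every point, and is convex. □

The next proof is a parametric form of the deformation argument of nonsmooth critical point theory [5].

**Lemma 4.2.** *Let $f\in\mathcal F_{\rm W}$ and $\eta>0$. There is a continuous map $\xi:D\to\mathcal X$ with $|f(\xi(u))-y(u)|\leqslant\eta$ on $D$.*

*Proof.* Put $g(u,x)=\max_i(f_i(x)-y_i(u))\geqslant0$. By (2.2), $g(u,x)=0$ implies $f(x)=y(u)$. By compactness it therefore suffices to find, for each $\delta>0$, a continuous $\xi$ with $g(u,\xi(u))\leqslant\delta$.

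Let $K=\{(u,x)\in D\times\mathcal X:g(u,x)\geqslant\delta/2\}$ and take $(u,x)\in K$. Let $A$ be the convex hull of the sets $\partial f_i(x)$ with $i$ active in $g(u,x)$. If $\lambda\in\Delta$ is supported on the active indices, then $\lambda^Tf(x)>\lambda^Ty(u)$, so $x$ does not minimize $\lambda^Tf$. Hence (W) gives
$$\min_{x'\in\mathcal X}\langle w,x'-x\rangle<0\qquad\text{for every } w\in A.$$
By the minimax theorem, one point $x'\in\mathcal X$ satisfies $f_i^\circ(x;x'-x)<0$ for all active $i$. The same $x'$ works near $(u,x)$, since $f_i^\circ$ is upper semicontinuous and inactive indices stay inactive. A partition of unity and the sublinearity of $f_i^\circ(x;\cdot)$ now give a continuous map $\Gamma:D\times\mathcal X\to\mathcal X$ with
$$f_i^\circ(x;\Gamma(u,x)-x)<0\quad\text{for $(u,x)\in K$ and all active } i.\tag{4.1}$$

Put $\Gamma_t(u,x)=x+t(\Gamma(u,x)-x)$. For all small $t>0$ we have $g(u,\Gamma_t(u,x))<g(u,x)$ on $K$. Otherwise there are $t_k\downarrow0$ and counterexamples $(u^k,x^k)\to(u,x)\in K$, with one index $i$ active at all the moved points. Then $i$ is active at $(u,x)$, and $f_i(\Gamma_{t_k}(u^k,x^k))\geqslant f_i(x^k)$. As $f_i$ is locally Lipschitz, this contradicts (4.1).

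Fix such a $t\leqslant1$ with $L\sqrt n\,t\leqslant\delta/2$. On the compact set $K$, the step $x\mapsto\Gamma_t(u,x)$ decreases $g$ by at least a fixed positive amount. Outside $K$ it increases $g$ by at most $\delta/2$. So the set $\{g\leqslant\delta\}$ is invariant and is reached in a number of steps bounded independently of $u$. Applying that many steps to a fixed starting point defines $\xi$. □

For $h=1/k$ with $k\in\mathbb N$, let $\Sigma_h$ be the set of points of $\mathcal X$ with at least $d$ coordinates in $h(\mathbb Z+\frac12)$. We use the classical device of pushing a map into the dual skeleton of a grid, as in [10].

**Theorem 4.3.** *Let $f\in\mathcal F_{\rm W}$. Every closed ball $B\subseteq D$ of radius $\rho=L\sqrt n\,h$ contains a point $u$ with $y(u)\in f(\Sigma_h)$.*

*Proof.* Take $\xi$ from Lemma 4.2 with $\eta\leqslant\rho/4$, and suppose that $\xi(B)\cap\Sigma_h=\emptyset$. By compactness there is $\delta\in(0,h/2)$ such that each point of $\xi(B)$ has at most $d-1$ coordinates within $\delta$ of $h(\mathbb Z+\frac12)$.

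Let $\Pi:\mathcal X\to\mathcal X$ round each coordinate to the nearest multiple of $h$, with linear interpolation within distance $\delta$ of $h(\mathbb Z+\frac12)$. This continuous map moves points by at most $\sqrt n\,h/2$. It sends $\xi(B)$ into finitely many affine subspaces of dimension $d-1$. Since $U$ is Lipschitz, the image of $B$ under $\Phi=U\circ\Pi\circ\xi$ has measure zero in $\mathbb R^d$.

However, $|\Phi(u)-u|\leqslant\rho/2+\eta\leqslant3\rho/4$ on $B$. If $w$ is within $\rho/4$ of the center of $B$, then $u\mapsto u-\Phi(u)+w$ maps $B$ into itself. Brouwer's theorem gives $w\in\Phi(B)$. So $\Phi(B)$ contains a ball, a contradiction.

Hence $\xi(B)$ meets $\Sigma_h$. Letting $\eta\to0$ and using compactness proves the theorem. □

## 5. Approximation algorithms

Taking the minimum in (2.1) over a uniform grid gives error $O(N^{-1/n})$ on $\mathcal F_{\rm lip}$. In the rest of this section $f\in\mathcal F_{\rm cl}$, and each method returns the boundary function $\hat z$ of the inner approximation
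$$\mathcal P^i=\operatorname{conv}\{f(x):x\text{ was queried}\}+\mathbb R^p_\geqq.$$
This function is convex and $1$-Lipschitz, and $\hat z\geqslant z$. Moreover,
$$f(x)=y(u)\text{ and a query lies within $\delta$ of }x\quad\Longrightarrow\quad \hat z(u)-z(u)\leqslant L\delta.\tag{5.1}$$
In particular, $\hat z-z\leqslant L\sqrt n$ on $D$ after one query. It therefore suffices to treat large $N$, along a sequence with bounded successive ratios.

### 5.1. Estimating the inner approximation

The following lemma is a form of the quadratic gain familiar from polyhedral approximation [7]. For $0<\rho\leqslant\frac12$, say that $u\in D$ is *$\rho$-surrounded* by a set $G$ if $G$ meets every cube of side $\rho$ that lies in $D$ and has $u$ as a vertex. With $e^1,\dots,e^d$ the unit vectors, define on $D$
$$E_\rho(u)=\begin{cases}\sum_{i=1}^d\big[z(u+d\rho e^i)+z(u-d\rho e^i)-2z(u)\big],&u\in[\rho,1-\rho]^d,\\ 2\sqrt d\,\rho,&\text{otherwise.}\end{cases}$$

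**Lemma 5.1.** *We have $\int_DE_\rho\leqslant C\rho^2$. If $u$ is $\rho$-surrounded by $G=\{\hat z-z\leqslant\epsilon\}$, then $\hat z(u)-z(u)\leqslant\epsilon+E_\rho(u)$.*

*Proof.* Let $\varphi$ be $1$-Lipschitz on $\mathbb R$ and put $\varphi_t(r)=\varphi(r+t)-\varphi(r)$ for $t>0$. Then
$$\int_0^1[\varphi(r+t)+\varphi(r-t)-2\varphi(r)]\,dr=\int_{1-t}^1\varphi_t-\int_{-t}^0\varphi_t\leqslant2t^2.$$
The second differences of $z$ are nonnegative, and $D\setminus[\rho,1-\rho]^d$ has measure at most $2d\rho$. The first assertion follows by Fubini's theorem.

Outside $[\rho,1-\rho]^d$, the second assertion holds because $\hat z-z$ is $2$-Lipschitz. Inside, choose a point $u^k\in G$ in each of the $2^d$ cubes at $u$. No hyperplane strictly separates $u$ from these points, so $u$ is a convex combination $\sum t_ku^k$. Take $w\in\partial z(u)$ and put $q(v)=z(u+v)-z(u)-\langle w,v\rangle$. Then
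$$\hat z(u)\leqslant\epsilon+\sum t_kz(u^k)=\epsilon+z(u)+\sum t_kq(u^k-u).$$
The function $q$ is convex and nonnegative, and $u^k-u\in\operatorname{conv}\{\pm d\rho e^i\}$. Hence
$$q(u^k-u)\leqslant\sum_i[q(d\rho e^i)+q(-d\rho e^i)]=E_\rho(u).\qquad\square$$

### 5.2. A passive algorithm under Wolfe duality

Let $h=1/k$. Query every point of $\mathcal X$ that has $d$ coordinates in $h(\mathbb Z+\frac12)$ and the other $m$ coordinates in $h^2(\mathbb Z+\frac12)$.

**Theorem 5.2.** *This method makes at most $\binom nd h^{-(2n-d)}$ queries and has error at most $Ch^2$ on $\mathcal F_{\rm W}$.*

*Proof.* The count follows from $d+2m=2n-d$. Every point of $\Sigma_h$ is within $\sqrt n\,h^2$ of a query. For small $h$, Theorem 4.3 and (5.1) show that every $u\in D$ is $2L\sqrt n\,h$-surrounded by $\{\hat z-z\leqslant L\sqrt n\,h^2\}$. Now apply Lemma 5.1. □

### 5.3. An adaptive algorithm for convexlike problems

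Without (W), the efficient set may avoid $\Sigma_h$. Instead we search each small part of $D$ for a point whose fiber under $U$ is cheap to cover.

Let $a=4^d$ and $b=2a$, and let $q\geqslant1$ be the least power of two exceeding $4L\sqrt n$. For $k\geqslant1$ put
$$h=b^{-k},\qquad \mu_i=a^{k-i}h^2/q,\qquad \delta_i=L\sqrt n\,\mu_i\qquad(0\leqslant i\leqslant k).$$
A *cell of level $i$* is a cube of the grid of mesh $\mu_i$ in $\mathcal X$. Its *label* is the value of $U$ at its center.

**Algorithm 1.** Adaptive approximation for convexlike problems

**Initialization.**

- **(i1)** Query the centers of all cells of level $0$.
- **(i2)** Divide $D$ into cubes $Q$ of side $h$. For each $Q$, let $A_0$ be the union of the cells of level $0$ with label in $\operatorname{int}Q$. Obtain $Q_0$ by moving each facet of $Q$ inward by $\delta_0$.

**Iteration steps** (for each $Q$ and $i=1,\dots,k$).

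- **(k1)** Query the centers of the cells of level $i$ contained in $A_{i-1}$.
- **(k2)** Divide $Q_{i-1}$ into $b^d$ equal cubes. Choose one, $Q_i'$, whose interior contains the labels of the fewest of these cells. Let $A_i$ be the union of those cells.
- **(k3)** Obtain $Q_i$ by moving each facet of $Q_i'$ inward by $\delta_i$.

**Result.** The inner approximation $\mathcal P^i$.

**Theorem 5.3.** *Algorithm 1 makes at most $Ch^{-(2n-d)}$ queries and has error at most $Ch^2$ on $\mathcal F_{\rm cl}$.*

*Proof.* We have $b^l\delta_l=2^{l-k}L\sqrt n\,h/q$. So the side $r_i$ of $Q_i$ satisfies
$$b^ir_i=h-2\sum_{l=0}^ib^l\delta_l>h\,(1-4L\sqrt n/q)>0,$$
and all steps are well defined.

The volumes of the sets $A_0$ sum to at most $1$, and each iteration divides the volume by at least $b^d$. The total number of queries at level $i$ is therefore at most
$$b^{-(i-1)d}\mu_i^{-n}=b^dq^nh^{d-2n}\,(b^d/a^n)^{k-i}.$$
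Since $n\geqslant d+1$, we have $b^d/a^n\leqslant2^{-d}$. Summing over $i$ gives the count.

We claim that $x\in\mathcal X$ and $U(x)\in Q_i$ imply $x\in A_i$. By induction, $x$ lies in a cell queried at level $i$ for this $Q$. The label of that cell is within $\delta_i/2$ of $U(x)$, so the cell is retained.

Now take $u\in Q_k$. By (2.2), $y(u)=f(x)$ for some $x$, and $x\in A_k$ by the claim. Then (5.1) gives $\hat z(u)-z(u)\leqslant\delta_k\leqslant h^2$. Thus $\{\hat z-z\leqslant h^2\}$ meets every $Q$, and so it $2h$-surrounds every point of $D$. Lemma 5.1 completes the proof. □

### 5.4. Random search

**Theorem 5.4.** *Querying $N$ independent uniform points of $\mathcal X$ gives error at most $CN^{-\alpha}$ on $\mathcal F_{\rm cl}$.*

*Proof.* Put $h=N^{-1/(2n-d)}$, which we may assume is at most $\frac12$, and $G=\{\hat z-z\leqslant Lh^2\}$. A cube in $D$ of side $\rho$ contains at least $(\rho/(3Lh^2))^d$ points $u$ with mutual distances at least $3Lh^2$. Preimages of the corresponding points $y(u)$ are at least $3h^2$ apart. The balls of radius $h^2$ around them are disjoint, and each meets $\mathcal X$ in volume at least $ch^{2n}$. By (5.1), the probability that $G$ misses the cube is at most
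$$\exp(-cN\rho^dh^{2n-2d})=\exp(-c(\rho/h)^d).$$

Let $l$ be the largest integer with $2^lh\leqslant\frac12$. For $0\leqslant j\leqslant l$, a given $u$ fails to be $2^jh$-surrounded with probability at most $\pi_j=2^d\exp(-c2^{jd})$. Applying Lemma 5.1 at the first successful scale gives
$$\mathbb E[\hat z(u)-z(u)]\leqslant Lh^2+E_h(u)+\sum_{j=1}^l\pi_{j-1}E_{2^jh}(u)+\pi_lL\sqrt n .$$
The integral over $D$ is at most $Ch^2$, because $\sum_j4^j\pi_{j-1}<\infty$ and $\pi_l\leqslant Ch^2$. □

## 6. Examples

We now prove the lower bounds. All examples have Lipschitz constants bounded in terms of $n$ and $p$ alone, and $L_0$ is a common bound. We write $x=(t,v)\in D\times[0,1]^m$.

### 6.1. Two lemmas

**Lemma 6.1.** *Let $\phi:D\to\mathbb R$ be $\frac1{2p}$-Lipschitz. Suppose that $U(\mathcal X)\subseteq D$, that $T\geqslant\phi\circ U$ on $\mathcal X$, and that each $u\in D$ equals $U(x)$ for some $x\in\mathcal X$ with $T(x)=\phi(u)$. Then $z=\phi$ on $D$ and (2.2) holds. If $\phi$ is convex, then $f$ is convexlike.*

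*Proof.* For $u\in D$ and $x\in\mathcal X$,
$$T(x)+\gamma(U(x)-u)\geqslant\phi(u)+|U(x)-u|/(2p).$$
Hence $z(u)=\phi(u)$, and every minimizer in (2.1) satisfies $f(x)=y(u)$. This gives (2.2). Finally, $\mathcal P=\{Ju+re:u\in D,\ r\geqslant\phi(u)\}+\mathbb R^p_\geqq$, which is convex if $\phi$ is. □

The second lemma is a version of the standard averaging argument for hidden bumps [15, 16]. Let $\mathcal A$ be a set of $R$ elements, and let $X_{j,a}\subseteq\mathcal X$ be pairwise disjoint sets, for $1\leqslant j\leqslant M$ and $a\in\mathcal A$. Write the elements of $\Omega=(\mathcal A\times\{0,1\})^M$ as $\omega=(a_j,\sigma_j)_j$. Put
$$\phi_\sigma=\phi_0-\sum_j\sigma_j\psi_j,$$
where the functions $\psi_j\geqslant0$ have disjoint supports in $D$ and integral $\nu$.

**Lemma 6.2.** *Suppose that the germ of a map $f_\omega$ at $x$ depends only on $(a_j,\sigma_j)$ if $x\in X_{j,a_j}$, and equals the germ of a fixed map $f_*$ if $x\notin\bigcup_jX_{j,a_j}$. Let a deterministic method with $N\leqslant MR/8$ queries return $\hat z_\omega$ on $f_\omega$. Then, for uniformly random $\omega$,*
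$$\mathbb E\sum_j\int_{\operatorname{supp}\psi_j}|\hat z_\omega-\phi_\sigma|\geqslant M\nu/8 .$$

*Proof.* Call $\bigcup_aX_{j,a}$ column $j$, and say that $j$ is *found* if some query lies in $X_{j,a_j}$. At most $M/2$ columns receive more than $R/4$ queries.

Fix the parameters of all columns other than $j$. Until $j$ is found, the run agrees with the run in which all queries in column $j$ are answered by $f_*$. That run does not depend on $a_j$. So $j$ is found within the first $\lfloor R/4\rfloor$ queries to its column with probability at most $1/4$. The expected number of indices not found is therefore at least $M/4$.

If $j$ is not found, changing $\sigma_j$ leaves the run unchanged. The two errors on $\operatorname{supp}\psi_j$ then sum to at least $\nu$. Averaging over these pairs proves the bound. □

### 6.2. Constructing hard problems that satisfy (W)

We perturb a paraboloid by bumps of width $h$ and depth of order $h^2$, as in entropy bounds for convex functions [4], and hide each bump in the variables $v$. The difficulty is that (W) requires descent paths from everywhere to the hidden solutions, and a method with exact derivatives could follow them. We therefore add a fine zigzag in $t_1$. It supplies a descent direction that carries no information, except on a thin set. Away from the bumps, only this thin set reveals where they are, and we hide it as well.

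In every dimension, let $\beta(w)=\exp\big(1-(1-64|w|^2)^{-1}\big)$ for $|w|<\frac18$, and $\beta(w)=0$ otherwise. Then $0\leqslant\beta\leqslant\beta(0)=1$, and $\langle\nabla\beta(w),w\rangle<0$ for $0<|w|<\frac18$.

**Theorem 6.3.** *Let $L\geqslant L_0$. For every $N$ there is a finite family of $C^\infty$ maps in $\mathcal F_{\rm W}$ on which every randomized adaptive method with $N$ queries has error at least $cN^{-\alpha}$.*

*Proof.* **Step 1: the nondominated sets.** Let $k$ be the least positive integer with $k^{2n-d}\geqslant8N$, and put $h=1/k$. Let $u^1,\dots,u^M$ be the centers of the $M=k^d$ grid cubes of side $h$ in $D$. Let $B_j$ be the open ball of radius $h/2$ about $u^j$. Let $\mathcal A$ be the set of centers of the $R=k^{2m}$ grid cubes of side $h^2$ in $[0,1]^m$. Then $MR\geqslant8N$. For $\omega\in\Omega$ put
$$\phi_0(u)=\frac{|u|^2}{8pd},\qquad\psi_j(u)=c_0h^2\beta\Big(\frac{u-u^j}h\Big),\qquad\beta_j(v)=\beta\Big(\frac{v-a_j}{h^2}\Big).$$
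For a small $c_0=c_0(p)>0$, every $\phi_\sigma$ satisfies $|\nabla\phi_\sigma|\leqslant\frac1{2p}$ on $D$, and its Hessian has eigenvalues in $[0,1]$.

**Step 2: the zigzag and the thin sets.** Fix a smooth $1$-periodic function $Z$ that equals $1$ on $[0,\frac14]$, equals $2$ on $[\frac12,\frac34]$, and is monotone on each of the other two quarters. Then $|Z'|$ is smooth and $\int_0^1|Z'|=2$.

Put $K=4(4|\Omega|)^N$. Choose nonempty open intervals $I_1,\dots,I_K$ with pairwise disjoint closures contained in $(0,\frac14)$. For each $l$ choose two smooth functions:

- a $1$-periodic $S_l:\mathbb R\to[-1,1]$, equal to $1$ between $I_l$ and $I_l+\frac12$, and to $-1$ between $I_l+\frac12$ and $I_l+1$;
- $\kappa_l:\mathbb R\to[0,1]$, equal to $1$ to the left of $I_l$ and to $0$ to its right.

Note that $S_lZ'=|Z'|$. The function $\kappa_{jl}(t)=\kappa_l(|t-u^j|/h-\frac14)$ is smooth, has compact support in $B_j$, and equals $1$ for $|t-u^j|\leqslant h/4$.

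Choose $\tau>0$ with $1/\tau\in\mathbb N$, $\tau\leqslant h^2/8$ and $\tau\|\kappa_l'\|_\infty\leqslant h$ for all $l$. Define the open sets
$$H_l=\Big\{t\in\mathbb R^d:\ \frac{t_1}\tau\in I_l+\tfrac12\mathbb Z,\ \text{ or }\ \frac{|t-u^j|}h-\frac14\in I_l\text{ for some }j\Big\}.$$
Every point lies in at most two of the sets $\operatorname{cl}H_l$. Let $\chi_l:\mathbb R^d\to[0,1]$ be smooth and positive exactly on $H_l$.

Next choose $0<\eta\leqslant\tau/2$ such that, for all $l$, $\eta\|S_l'\|_\infty\leqslant\tau$ and $\eta|\nabla\chi_l|\leqslant1$ on $D$. Put
$$\theta(r)=\frac1{2+\eta}\int_0^r\big(|Z'(s/\tau)|+\eta\big)\,ds,\qquad\zeta_l(r)=\tau Z(r/\tau)+\eta\,r\,S_l(r/\tau).$$
The map $\theta$ is an increasing diffeomorphism that fixes the multiples of $\tau$. Hence $|\theta(r)-r|\leqslant\tau$. On $[0,1]$ we have $\tau/2\leqslant\zeta_l\leqslant3\tau$, and both $\theta'$ and $|\zeta_l'|$ are at most $\|Z'\|_\infty+2$.

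At a point $t\notin H_l$, the functions $\kappa_{jl}$, $\chi_l$ and $S_l(t_1/\tau)$ take extreme values, so their first derivatives vanish. In particular,
$$|\zeta_l'(t_1)|=|Z'(t_1/\tau)|+\eta>2\theta'(t_1)\qquad(t\notin H_l).\tag{6.1}$$

**Step 3: the problems.** Put $U(t)=(\theta(t_1),t_2,\dots,t_d)$ and
$$\Psi(t,v)=\sum_j\big[\sigma_j\psi_j(U(t))+\kappa_{jl}(t)\zeta_l(t_1)\big]\big[1-\beta_j(v)\big]+\eta\,\chi_l(t)\sum_j\kappa_{jl}(t)|v-a_j|^2,\tag{6.2}$$
$$f_{\omega,l}(t,v)=JU(t)+\big[\phi_\sigma(U(t))+\Psi(t,v)\big]e.$$
If $\psi_j(U(t))\neq0$, then $|t-u^j|<h/4$, and so $\kappa_{jl}(t)=1$. Thus the terms with index $j$ vanish unless $t\in B_j$. We have $\Psi\geqslant0$ on $\mathbb R^n$, and $\Psi(t,a_j)=0$ for $t\in B_j$. By Lemma 6.1, $z=\phi_\sigma$ on $D$ and (2.2) holds.

The first bracket in (6.2) is $O(h^2)$, while $|\nabla\beta_j|=O(h^{-2})$. Also $\tau|\nabla\kappa_{jl}|\leqslant1$ and $\eta|\nabla\chi_l|\leqslant1$ on $D$. Hence the derivative of $f_{\omega,l}$ is bounded on $\mathcal X$ in terms of $n$ and $p$ alone.

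**Step 4: verification of (W).** Let $\lambda\in\Delta$, and let $x=(t,v)$ be stationary for $\lambda^Tf_{\omega,l}$ on $\mathcal X$. Write
$$\lambda^Tf_{\omega,l}=q\circ U+\Psi,\qquad q(u)=\langle J^T\lambda,u\rangle+\phi_\sigma(u).$$

Suppose that $\Psi(x)>0$. Then for one $j$ we have $t\in B_j$, $\kappa_{jl}(t)>0$ and $v\neq a_j$. The derivative in the feasible direction $(0,a_j-v)$ is
$$\big[\sigma_j\psi_j(U(t))+\kappa_{jl}(t)\zeta_l(t_1)\big]\langle\nabla\beta_j(v),v-a_j\rangle-2\eta\chi_l(t)\kappa_{jl}(t)|v-a_j|^2.$$
Both contributions are nonpositive. The first is negative if $\beta_j(v)>0$, and the second is negative if $t\in H_l$. So stationarity forces $\beta_j(v)=0$ and $t\notin H_l$, whence $\kappa_{jl}(t)=1$. The partial derivative with respect to $t_1$ is then
$$\theta'(t_1)\big[(J^T\lambda)_1+\partial_1\phi_0(U(t))\big]+\zeta_l'(t_1).$$
The bracket has absolute value less than $2$, so this derivative is nonzero by (6.1). Since $0<t_1<1$, this contradicts stationarity.

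Hence $\Psi(x)=0$, and $\nabla\Psi(x)=0$ because $\Psi\geqslant0$ on $\mathbb R^n$. So $t$ is stationary for $q\circ U$ on $D$. The map $U$ preserves every face of $D$ and has a positive diagonal Jacobian. Therefore $U(t)$ is stationary for the convex function $q$ on $D$, and minimizes it. It follows that $x$ minimizes $\lambda^Tf_{\omega,l}$. This proves (W).

**Step 5: a method rarely meets the thin set.** Let $\tilde f_{\omega,l}$ be obtained by deleting the term containing $\chi_l$ from (6.2). If $t\notin\operatorname{cl}H_l$, then $f_{\omega,l}$ and $\tilde f_{\omega,l}$ have the same germ at $(t,v)$. This germ is determined by $\omega$ and by the locally constant values
$$S_l(t_1/\tau)\in\{-1,1\},\qquad\sum_j\kappa_{jl}(t)\in\{0,1\}.$$
So at each point at most $4|\Omega|$ germs arise in this way as $\omega$ and $l$ vary. Call them *ordinary*.

Fix a deterministic method, and consider all points that it can query after receiving only ordinary answers. There are at most $(4|\Omega|)^N=K/4$ of them. For at least half of the indices $l$, none of these points has $t\in\operatorname{cl}H_l$. For such an $l$ and any $\omega$, induction on the queries shows that all answers are ordinary, and that the runs on $f_{\omega,l}$ and $\tilde f_{\omega,l}$ coincide.

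**Step 6: the error.** For fixed $l$, the maps $\tilde f_{\omega,l}$ satisfy the hypothesis of Lemma 6.2 with $\nu=ch^{d+2}$ and
$$X_{j,a}=B_j\times\{v:|v-a|<h^2/2\},\qquad f_*=JU+\Big[\phi_0\circ U+\zeta_l(t_1)\sum_j\kappa_{jl}\Big]e.$$
By Step 5, every deterministic method has average error at least $M\nu/16\geqslant ch^2\geqslant c'N^{-\alpha}$ over the family $(f_{\omega,l})$. Taking expectations gives the same bound for randomized methods. □

### 6.3. Examples without the Wolfe hypothesis

**Example 6.4.** Let $k$ be the least positive integer with $k^n\geqslant8N$, and define $h$, $u^j$ and $B_j$ as above. Now let $\mathcal A$ be the set of centers of the grid cubes of side $h$ in $[0,1]^m$. Put $\phi_0=0$, $\psi_j(u)=c_0h\beta((u-u^j)/h)$ and
$$f_\omega(t,v)=Jt-\sum_j\sigma_j\psi_j(t)\,\beta\big((v-a_j)/h\big)\,e.$$
For small $c_0$, Lemma 6.1 gives $f_\omega\in\mathcal F_{\rm lip}$ and $z=\phi_\sigma$ on $D$. Apply Lemma 6.2 with $X_{j,a}=B_j\times\{|v-a|<h/2\}$ and $\nu=ch^{d+1}$. Every randomized adaptive method has error at least $cN^{-1/n}$ on $\mathcal F_{\rm lip}$.

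To defeat a fixed set of queries on $\mathcal F_{\rm cl}$, we need a map onto $D$ from the region far from the queries. The next lemma follows the method of Keleti, Máthé and Zindulka [11]. We include a proof because we need a uniform Lipschitz constant.

**Lemma 6.5.** *If $E\subseteq\mathcal X$ is compact and has volume at least $\frac34$, there is a map $U:\mathbb R^n\to D$ with $U(E)=D$ whose Lipschitz constant is bounded in terms of $n$ and $p$.*

*Proof.* Let $F$ consist of the points $x\in E$ with $\operatorname{dist}(x_i,2^{-j}\mathbb Z)\geqslant c_12^{-jn/d}$ for all $i$ and all $j\geqslant1$. Since $n>d$, the compact set $F$ has volume at least $\frac12$ for a small $c_1=c_1(n,p)$.

Let $\iota(x)\in[0,1]$ be obtained by interleaving the binary digits of the coordinates of $x$. If the digits of $x,x'\in F$ first differ in place $j$, then
$$|x-x'|\geqslant2c_12^{-jn/d},\qquad|\iota(x)-\iota(x')|\leqslant2^{-(j-1)n}\leqslant 2^n(2c_1)^{-d}|x-x'|^d.$$
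Interleaving preserves measure, so $\iota(F)$ is a compact set of length at least $\frac12$. The distribution function of normalized length on $\iota(F)$ is $2$-Lipschitz and maps $\iota(F)$ onto $[0,1]$.

Compose these two maps with a Peano curve from $[0,1]$ onto $D$ of Hölder exponent $1/d$. The result is a Lipschitz map of $F$ onto $D$. Extend each coordinate to $\mathbb R^n$ with the same Lipschitz constant, and truncate it to $[0,1]$. □

**Example 6.6.** Let $G$ be the query set of a passive deterministic method, and define $\mu$ by $N(4\mu)^n=\frac14$. The set $E=\{x\in\mathcal X:\operatorname{dist}(x,G)\geqslant2\mu\}$ has volume at least $\frac34$. Take $U$ from Lemma 6.5 and put
$$f^0=JU,\qquad f^1=JU-\min\{\mu,(\operatorname{dist}(\cdot,G)-\mu)_+\}\,e.$$
By Lemma 6.1, both maps belong to $\mathcal F_{\rm cl}$, with $z=0$ and $z=-\mu$ on $D$ respectively. They agree near $G$. So the method has error at least $\mu/2\geqslant cN^{-1/n}$.

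### 6.4. The main theorem and its consequences

*Proof of Theorem 3.1.* A uniform grid gives the upper bounds $N^{-1/n}$. Theorems 5.2–5.4 and the inclusion $\mathcal F_{\rm W}\subseteq\mathcal F_{\rm cl}$ give the upper bounds $N^{-\alpha}$. Theorem 6.3 gives all lower bounds $N^{-\alpha}$. Example 6.4 gives the lower bounds in the first row, and Example 6.6 gives the remaining one. □

In particular, suppose that an implementation of [17, Algorithm 2] accesses $f$ through queries and guarantees accuracy $\epsilon$ over $D$ for all $f\in\mathcal F_{\rm W}$. For small $\epsilon$ it needs at least $c\,\epsilon^{-(n-(p-1)/2)}$ queries in the worst case, however it solves the subproblems.

For comparison, let the objectives be convex. One may solve $(\mathrm P(Ju))$ to accuracy $\epsilon$ on a grid of mesh $\sqrt\epsilon$, using $O(\log(1/\epsilon))$ queries per problem by the center of gravity method [15]. By Lemma 5.1, this gives error $O(\epsilon)$ with $O(\epsilon^{-(p-1)/2}\log(1/\epsilon))$ queries. This is the gap stated in the introduction.

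Under a curvature bound the same rate holds for the maximum error, so that the boundary points of $\mathcal P^i$ over an inner cube are weakly $\epsilon e$-nondominated with $\epsilon=CN^{-\alpha}$.

**Corollary 6.7.** *Under the assumptions of Theorem 3.1, restrict the classes to problems for which $z$ has a $1$-Lipschitz gradient on $\operatorname{int}D$. Measure the error by $\sup|\hat z-z|$ on $D'=[\frac14,\frac34]^d$. The least error has order $N^{-\alpha}$ for all four kinds of methods on $\mathcal F_{\rm W}$, and for adaptive methods on $\mathcal F_{\rm cl}$.*

*Proof.* For small $\rho$ we have $E_\rho\leqslant d^3\rho^2$ on $D'$. So the proofs of Theorems 5.2 and 5.3 give the upper bounds. The problems of Theorem 6.3 satisfy the curvature bound. In their construction, let $k$ be the least positive multiple of $4$ with $k^{2n-d}\geqslant2^{d+3}N$, and keep only the centers $u^j\in D'$. Lemma 6.2 then bounds the integral of the error over $D'$ from below by $ch^2$. □

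The last example shows that the curvature bound cannot be dropped for $\mathcal F_{\rm cl}$. We do not decide this question for $\mathcal F_{\rm W}$.

**Example 6.8.** Let $u^0$ be the center of $D$, and let $\mu=cN^{-1/n}$ with $c$ small. Put
$$\phi_1(u)=\frac{|u-u^0|}{2p},\qquad\phi_0=\max\Big\{\phi_1,\frac\mu{2p}\Big\},\qquad U_0(t,v)=u^0+(1-2v_1)_+(t-u^0),$$
and $f^0=JU_0+(\phi_0\circ U_0)e$. The set $\mathcal X\cap\{v_1\geqslant\frac12\}$ contains $2N$ disjoint closed balls of radius $2\mu$. For such a ball, with center $(t',v')$, let $\kappa:\mathbb R^n\to[0,1]$ be a $1/\mu$-Lipschitz function that vanishes outside it and equals $1$ on the concentric ball of radius $\mu$. Define another problem by
$$U=U_0+\kappa\cdot(t-t'),\qquad T=(1-\kappa)\,\phi_0\circ U+\kappa\,\phi_1\circ U.$$
The Lipschitz constants are bounded because $|\phi_0-\phi_1|\leqslant\mu$. By Lemma 6.1, both problems lie in $\mathcal F_{\rm cl}$, with $z=\phi_0$ and $z=\phi_1$ on $D$. A randomized method run on $f^0$ misses some particular ball with probability at least $\frac12$. Its expected error at $u^0$ is therefore at least $\mu/(8p)$ on one of the two corresponding problems.
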